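\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Recognition of multivariate Gamma convolutions\\ through random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate Gamma convolutions can be fitted in high dimension by matching shifted cumulants of random projections. We ask what a perfect fit proves about a random vector that is not assumed to belong to the model. If one random projection is fitted by $n$ Gammas up to order $2n$, the radial derivative of the cumulant generating function is rational of degree at most $n$. Two projections with the same pairwise distinct shapes, or three coplanar projections fitted by a common Thorin measure, prove that the vector is a Gamma convolution, whatever the dimension. We then classify, up to Gamma noise, the nonnegative vectors whose real linear combinations are all two-sided Gamma convolutions. They correspond to pairs made of a hyperbolic polynomial and an interlacer. Some of them have negatively correlated components.
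\end{abstract}

\section{Introduction}

Generalized Gamma convolutions go back to Thorin's work on the Pareto and log-Normal laws \cite{thorin}, and their theory is set out in Bondesson's book \cite{bon92}. In several dimensions, Bondesson \cite{bon09} considered two definitions. A vector is in the class in the strong sense if it is a limit of sums $\sum_i \bm s_iG_i$, with $\bm s_i\in\R_+^d$ and independent Gamma variables $G_i$. It is in the class in the weak sense if its positive linear combinations are univariate generalized Gamma convolutions. The strong class $\mathcal G_d$ is parametrized by Thorin measures \cite{bon09,pas}. The weak class is less well understood; see Sj\"odin \cite{sjodin} for a class lying between the two.

Estimators for $\mathcal G_d$ are proposed in \cite{lmmr,laverny,gonin}. Laverny \cite{laverny} avoids the curse of dimensionality by drawing positive directions at random and matching a few shifted cumulants of each projection. His consistency theorem assumes that the data come from the model, and his high dimensional example is validated on projections only. This suggests a question. \emph{If the projected fits are perfect, what do we know about the vector?}

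Most work on finitely many projections deals with identification, where the model is taken for granted. This is the case for the theorem of Heppes \cite{heppes} and for recent work on the number of directions that determine an atomic measure \cite{tfd,lester}. Our question is one of recognition. For Gaussian laws, one random projection settles it \cite{cuesta}. It has a negative answer for stable laws \cite{marcus} and for selfdecomposable laws \cite{sato}. For Gamma convolutions, Gaussian quadratic forms are classical counterexamples, and others come from negative powers of polynomials \cite{letac,scott}. We know of no earlier positive result, and of no description of all the counterexamples.

We give both. Under no assumption on the vector, $2n+1$ numbers computed from one random projection can force its law into an explicit finite dimensional family. Three projections can force it to be a Gamma convolution. In the other direction, we show that the moment conditions of the Radon transform are, up to Gamma noise, the only constraint on compactly supported projected Thorin measures of bounded mass. This produces counterexamples of a new kind, whose shapes change with the direction.

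The exposition goes as follows:
\begin{itemize}
\item Section~\ref{sec:thorin} fixes the notations, and Section~\ref{sec:one} finds what one projection reveals.
\item Section~\ref{sec:several} proves the recognition theorems, and Section~\ref{sec:class} classifies the counterexamples.
\item Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Projected Thorin measures}\label{sec:thorin}

\begin{remark}[Notations]
Bold letters are vectors of dimension $d\ge2$. Their products and inequalities are componentwise, and $|\bm s|=\sum_j|s_j|$. We write $\E=\sum_jt_j\,\partial/\partial t_j$ for the radial derivative, $P_{[k]}$ for the homogeneous part of degree $k$ of a polynomial $P$, and
\[
\Omega_b=\{\bm t\in\mathbb C^d:\ \Re t_j<1/b\ \text{ for all } j\},\qquad b>0.
\]
Random directions are independent and uniform on $(0,1)^d$; any density on $(0,\infty)^d$ would do. We often use the fact that a real-analytic function on a connected open set vanishes everywhere if it vanishes on a set of positive measure.
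\end{remark}

Throughout, $\bm X$ is a random vector in $\R_+^d$, not almost surely zero. We put $M(\bm t)=\mathbb E\,e^{\ip{\bm t}{\bm X}}$ and $K=\ln M$. Both are real-analytic on $(-\infty,0)^d$.

\begin{definition}[Gamma convolutions]
We write $\bm X\sim\mathcal G_d(\nu)$ if $K(\bm t)=-\int\ln(1-\ip{\bm t}{\bm s})\,\nu(d\bm s)$ for a positive measure $\nu$ on $\R_+^d\setminus\{\bm 0\}$. If $\nu=\sum_{i\le n}\alpha_i\delta_{\bm s_i}$, then $\bm X$ is a \emph{Gamma convolution} with shapes $\alpha_i$ and scales $\bm s_i$. The image of $\nu$ by $\bm s\mapsto\ip{\bm c}{\bm s}$ is denoted $\nu_{\langle\bm c\rangle}$.
\end{definition}

For a finite positive measure $\xi$ on $\R$ with compact support, the function
\[
K_\xi(z)=-\int\ln(1-\lambda z)\,\xi(d\lambda)
\]
is, near $0$, the cumulant generating function of a difference of two independent $\mathcal G_1$ variables. We call $\xi$ the Thorin measure of this difference. It is unique up to its mass at $0$, and the $j$th cumulant is $(j-1)!\int\lambda^j\xi(d\lambda)$. If $\xi$ has finite support, we speak of a \emph{two-sided Gamma convolution}.

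\begin{definition}[Thorin moments and fits]
For $\bm c\in(0,\infty)^d$, let $K_{\bm c}(z)=K(z\bm c)$. Following \cite{laverny}, the Thorin moments of $\ip{\bm c}{\bm X}$ are $\tau_0(\bm c)=K_{\bm c}(-1)$ and $\tau_j(\bm c)=K_{\bm c}^{(j)}(-1)/(j-1)!$ for $j\ge1$. The moments $\tau_j(\xi)$ are defined from $K_\xi$ in the same way.

A measure $\xi$ on $(0,\infty)$, carried by at most $n$ atoms, is an \emph{$n$-fit} of $\bm c$ if $\tau_j(\xi)=\tau_j(\bm c)$ for $0\le j\le2n$. A Thorin measure $\nu$ with at most $n$ atoms \emph{fits} $\bm c$ if $\nu_{\langle\bm c\rangle}$ is an $n$-fit of $\bm c$.
\end{definition}

Thus $\nu$ fits $\bm c$ exactly when the population version of the loss of \cite{laverny} vanishes in the direction $\bm c$, at precision $m=2n$. Let $\Theta_r$ be the set of $\theta=(\alpha_i,\lambda_i)_{i\le r}$ with $\alpha_i>0$ and $\lambda_1>\dots>\lambda_r>0$. We identify $\theta$ with $\sum_i\alpha_i\delta_{\lambda_i}$.

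\begin{property}\label{prop:jets}
\begin{enumerate}
\item[(i)] A measure on $(0,\infty)$ with at most $n$ atoms is determined, among such measures, by $\tau_1,\dots,\tau_{2n}$.
\item[(ii)] The map $\theta\mapsto(\tau_j(\theta))_{1\le j\le2r}$ is an analytic diffeomorphism of $\Theta_r$ onto an open set.
\item[(iii)] For each $z<0$, the map $\theta\mapsto(K_\theta^{(j)}(z))_{0\le j<2r}$ has an invertible Jacobian.
\end{enumerate}
\end{property}

\begin{proof}
For $j\ge1$ we have $\tau_j(\theta)=\sum_i\alpha_i(\lambda_i/(1+\lambda_i))^j$, so (i) is the invertibility of a Vandermonde matrix. Let $\phi(y)$ be the derivative of $K_\theta(y)$ along a tangent vector $(\dot\alpha_i,\dot\lambda_i)$. Then $\phi(0)=0$ and
\[
\phi'(y)=\sum_{i=1}^r\left(\frac{\dot\alpha_i\lambda_i}{1-\lambda_iy}+\frac{\alpha_i\dot\lambda_i}{(1-\lambda_iy)^2}\right)=\frac{Q(y)}{\prod_i(1-\lambda_iy)^2},\qquad \deg Q\le2r-1,
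\]
with $Q=0$ only for the zero tangent vector. A vector in the kernel of the Jacobian in (ii) gives $Q$ a zero of order $2r$ at $-1$, so $Q=0$. With (i), this proves (ii). A vector in the kernel in (iii) gives $Q$ a zero of order $2r-1$ at $z$. Since $\phi(z)=\phi(0)$, Rolle's theorem gives one more zero in $(z,0)$, and again $Q=0$.
\end{proof}

\begin{example}[Gaussian quadratic forms]\label{ex:wishart}
Let $A_1,\dots,A_d$ be positive definite $2\times2$ matrices that do not all commute, let $Z$ be standard Gaussian in $\R^2$, and let $X_j=\frac12Z'A_jZ$. Then $\ip{\bm c}{\bm X}$ has Thorin measure $\frac12\delta_{\lambda_+(\bm c)}+\frac12\delta_{\lambda_-(\bm c)}$, where $\lambda_\pm(\bm c)$ are the eigenvalues of $\sum_jc_jA_j$. The difference $\lambda_+-\lambda_-$ is the square root of a quadratic form of rank two, so it is linear on no open set. Hence $\bm X$ is not a Gamma convolution.
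\end{example}

\section{What one random projection reveals}\label{sec:one}

We first show that a fit of finitely many moments is almost surely a fit of the whole projected law.

\begin{definition}[Charts]
A \emph{chart} with $r$ atoms is an open ball $U\subset(0,\infty)^d$, with an analytic map $\theta=(\alpha_i,\lambda_i)_i:U\to\Theta_r$, such that $K_{\bm c}=K_{\theta(\bm c)}$ on $(-\infty,0]$ for all $\bm c\in U$.
\end{definition}

By uniqueness of Thorin measures, the $\lambda_i$ are homogeneous of degree one on a chart.

\begin{property}\label{prop:chart}
Almost every direction that has an $n$-fit belongs to a chart with at most $n$ atoms.
\end{property}

\begin{proof}
Let $Z_r$ be the set of directions whose $n$-fit has exactly $r$ atoms. It is $\sigma$-compact, hence measurable. For almost every $\bm c^0\in Z_r$, each neighborhood of $\bm c^0$ meets $Z_r$ in positive measure. Fix such a point. By Property~\ref{prop:jets}(ii), there are a ball $U$ around $\bm c^0$ and an analytic $\theta:U\to\Theta_r$ with $\tau_j(\theta(\bm c))=\tau_j(\bm c)$ for $1\le j\le2r$. On $Z_r\cap U$ the fit is $\theta(\bm c)$, so the same equality holds there for $j=0$. By analyticity it holds on all of $U$.

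Fix $\bm c\in U$. For $z$ near $-1$, let $\vartheta(z)$ be $\theta(|z|\bm c)$ with its scales divided by $|z|$. The equalities at $|z|\bm c$ read
\[
K_{\vartheta(z)}^{(j)}(z)=K_{\bm c}^{(j)}(z),\qquad 0\le j\le2r.
\]
Differentiate the $j$th one in $z$ and subtract the $(j+1)$th, for $j<2r$. This puts $\vartheta'(z)$ in the kernel of the Jacobian of Property~\ref{prop:jets}(iii), so $\vartheta$ is constant. Hence $K_{\bm c}=K_{\theta(\bm c)}$ near $-1$, and then on $(-\infty,0]$.
\end{proof}

The next proof combines Kronecker's Hankel criterion with the classical argument for separately rational functions \cite{bochner}.

\begin{theorem}[One direction]\label{thm:one}
Suppose that a random direction has an $n$-fit with positive probability. Then $M$ is finite near the origin, and there are real polynomials $N,D$, with $\deg N\le\deg D=r\le n$ and $D(\bm 0)=1$, such that
\[
\E K=N/D
\]
near the origin. Every chart has exactly $r$ atoms, and on it
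\begin{equation}\label{eq:residue}
D(z\bm c)=\prod_{i=1}^r(1-\lambda_i(\bm c)z),\qquad \alpha_i(\bm c)=-\frac{N}{\E D}\left(\frac{\bm c}{\lambda_i(\bm c)}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Property~\ref{prop:chart} there is a chart $U$ with $r\le n$ atoms. For $\bm c\in U$, the variable $\ip{\bm c}{\bm X}$ has exponential moments, and so does $|\bm X|$. Thus $K$ is holomorphic for $|\bm t|<\epsilon$, for some $\epsilon>0$, and $\E K=\sum_{j\ge1}p_j$ with $p_j$ a homogeneous polynomial of degree $j$. On $U$ we have $p_j=\sum_i\alpha_i\lambda_i^j$.

Let $\Delta_q=\det(p_{k+l-1})_{1\le k,l\le q}$. On $U$, we have $\Delta_r=\prod_i\alpha_i\lambda_i\prod_{i<j}(\lambda_i-\lambda_j)^2>0$ and $\Delta_q=0$ for $q>r$. Since the $\Delta_q$ are polynomials, $r$ does not depend on the chart. Write $\prod_i(1-\lambda_iz)=1+\sum_{k=1}^re_kz^k$. Then
\begin{equation}\label{eq:rec}
p_j+e_1p_{j-1}+\dots+e_rp_{j-r}=0,\qquad j>r.
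\end{equation}
By Cramer's rule for $j=r+1,\dots,2r$, the $e_k$ are rational functions with denominator $\Delta_r$, the same on every chart. So \eqref{eq:rec} is an identity between rational functions.

Let $\bm c\in\mathbb C^d$ with $\Delta_r(\bm c)\ne0$. By \eqref{eq:rec}, the series $\sum_jp_j(\bm c)z^j$ is the quotient of a polynomial of degree at most $r$ by $1+\sum_ke_k(\bm c)z^k$. These two polynomials have no common root. Otherwise, cancelling it would give a recurrence of length $r-1$ valid for all $j\ge r$, and $\Delta_r(\bm c)$ would vanish. The series converges for $|z|<\epsilon/|\bm c|$, so the denominator has no root in this disc. Therefore
\[
|e_k(\bm c)|\le\tbinom rk(|\bm c|/\epsilon)^k .
\]
By Riemann's extension theorem $e_k$ is entire, and the bound makes it a homogeneous polynomial of degree $k$.

Put $D=1+\sum_ke_k$ and $N=D\,\E K$. By \eqref{eq:rec}, $N$ has no homogeneous part of degree above $r$. Finally, the formula for $\alpha_i$ is the residue at $z=1/\lambda_i$ in $N(z\bm c)/D(z\bm c)=\sum_i\alpha_i\lambda_iz/(1-\lambda_iz)$.
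\end{proof}

\begin{remark}[The precision is optimal]
Theorem~\ref{thm:one} fails if only $\tau_0,\dots,\tau_{2n-1}$ are matched. Take a Gamma convolution whose projection on some $\bm c^0$ has $n$ atoms, and add $\epsilon W\bm 1$ to it, with $W$ an independent log-Normal variable. For small $\epsilon$, Property~\ref{prop:jets}(iii) and the inverse function theorem match these $2n$ moments in all directions near $\bm c^0$. Yet the vector has no exponential moment.
\end{remark}

\section{Recognition from several projections}\label{sec:several}

In \eqref{eq:residue}, the shapes may depend on the direction. A second direction detects this. We need the following observation, which is the half-plane property of \cite{scott}.

\begin{property}\label{prop:hpp}
Suppose that $M=\prod_jP_j^{-a_j}$ near the origin, with $a_j>0$ and real polynomials $P_j$ such that $P_j(\bm 0)=1$. Then no $P_j$ vanishes on $\Omega_b$ when $b$ is large. In particular, if all $P_j$ have degree one, $\bm X$ is a Gamma convolution.
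\end{property}

\begin{proof}
For large $b$, $M$ is holomorphic on the convex set $\Omega_b$. Along a segment issued from $\bm 0$, the identity $|M|=\prod_j|P_j|^{-a_j}$ persists up to the first zero of $\prod_jP_j$, where $|M|$ would be infinite. So there is no such zero. Finally, $1-\ip{\bm s}{\bm t}$ has a zero in $(-\infty,0)^d$ unless $\bm s\in\R_+^d$.
\end{proof}

\begin{theorem}[Two directions]\label{thm:two}
Suppose that, with positive probability, two random directions have $n$-fits with the same shapes, counted with multiplicities. Let $P_1,\dots,P_q$ be the real irreducible factors of $D$, with $P_j(\bm 0)=1$. Then there are $a_j>0$ such that
\[
M=\prod_{j=1}^qP_j^{-a_j}
\]
near the origin. Almost every $n$-fit has the shapes $a_j$, each repeated $\deg P_j$ times. If the fitted shapes are pairwise distinct, then $\bm X$ is a Gamma convolution.
\end{theorem}

\begin{proof}
Countably many charts cover almost all fitted directions. So there are charts $U,U'$ and a permutation $\pi$ such that $\alpha_i(\bm c)=\alpha'_{\pi(i)}(\bm c')$ for all $i$ on a subset of $U\times U'$ of positive measure. By analyticity this holds on $U\times U'$, and the $\alpha_i$ are constant on $U$.

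The $\lambda_i$ are distinct and $U$ is connected. By \eqref{eq:residue}, there is therefore a partition $(I_j)_j$ of $\{1,\dots,r\}$, with $|I_j|=\deg P_j$, such that
\[
P_j(z\bm c)=\prod_{i\in I_j}(1-\lambda_i(\bm c)z),\qquad \bm c\in U.
\]
Let $i\in I_j$. Both $P_j$ and $N+\alpha_i\E D$ vanish on $\{\bm c/\lambda_i(\bm c):\bm c\in U\}$, which has dimension $d-1$. The common zeros of two coprime polynomials have dimension at most $d-2$, so $P_j$ divides $N+\alpha_i\E D$. By \eqref{eq:residue} again, all shapes with index in $I_j$ have the same value $a_j$.

Hence $K(z\bm c)=-\sum_ja_j\ln P_j(z\bm c)$ for $\bm c\in U$ and $z\le0$, and the identity extends to a neighborhood of the origin. It gives the shapes on every chart. If they are distinct, all $P_j$ have degree one and Property~\ref{prop:hpp} applies.
\end{proof}

Ties between shapes are removed by asking that the fits come from one Thorin measure. Point (ii) below is in the spirit of the property L of Motzkin and Taussky \cite{motzkin}. The finite grid used for (iii) appears in \cite{heppes,tfd}.

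\begin{theorem}[Recognition]\label{thm:three}
Let $\bm c_1,\bm c_2,\dots$ be random directions. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bm X$ is a Gamma convolution with at most $n$ atoms.
\item[(ii)] With positive probability, some Thorin measure with at most $n$ atoms fits the three directions $\bm c_1$, $\bm c_2$ and $(\bm c_1+\bm c_2)/2$.
\item[(iii)] With positive probability, some Thorin measure with at most $n$ atoms fits $\bm c_1,\dots,\bm c_{d+1}$.
\end{enumerate}
The Thorin measure in (ii) and (iii) may depend on the directions.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii) and (iii), with probability one.

Assume (ii), and put $\bm c_3=(\bm c_1+\bm c_2)/2$, which has a density. By Property~\ref{prop:chart}, there are charts $U_1,U_2,U_3$, with $(U_1+U_2)/2\subset U_3$, such that the event in (ii) has positive measure in $U_1\times U_2$. We use superscripts for their shapes and scales. Consider the finitely many relations
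\begin{equation}\label{eq:pexider}
\lambda_i^1(\bm c_1)+\lambda_j^2(\bm c_2)=2\lambda_l^3(\bm c_3),
\end{equation}
and discard the null set on which one of them holds without holding on all of $U_1\times U_2$.

Let $\nu$ fit the three directions. Each atom of $\nu$ projects to a triple of scales that satisfies \eqref{eq:pexider}. Differentiating this identity gives
\[
\nabla\lambda_i^1(\bm c_1)=\nabla\lambda_l^3(\bm c_3)=\nabla\lambda_j^2(\bm c_2)
\]
on $U_1\times U_2$. So this gradient is a constant $\bm s_i$. By homogeneity, $\lambda_i^1$ and $\lambda_j^2$ are both equal to $\ip{\bm s_i}{\cdot}$. Every index $i$ arises in this way, and $i$ and $j$ determine each other, because the scales of a chart are distinct.

The atoms of $\nu$ above $\lambda_i^1(\bm c_1)$ are therefore those above $\lambda_j^2(\bm c_2)$, and $\alpha_i^1(\bm c_1)=\alpha_j^2(\bm c_2)$. This holds on a set of positive measure, so $\alpha_i^1$ is a constant $\alpha_i$. Thus $M(\bm t)=\prod_i(1-\ip{\bm s_i}{\bm t})^{-\alpha_i}$ near the origin, and Property~\ref{prop:hpp} gives (i).

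Assume (iii), and choose charts $U_1,\dots,U_{d+1}$ in whose product the event has positive measure. By Fubini's theorem, we can fix linearly independent $\bm c_l\in U_l$, $l\le d$, such that the event holds for all $\bm c_{d+1}$ in a set $V\subset U_{d+1}$ of positive measure. Any $\nu$ that fits $\bm c_1,\dots,\bm c_d$ is carried by the finite set $\Gamma$ of points whose $d$ projections are fitted scales. Remove from $V$ the directions that do not separate the points of $\Gamma$.

For $\bm c\in V$, we then have $\nu=\sum_{i\le r}\alpha_i(\bm c)\delta_{\bm s_i}$ with $\bm s_i\in\Gamma$. After shrinking $V$, the $\bm s_i$ do not depend on $\bm c$. The fit of $\bm c_1$ also has $r$ atoms, so $\alpha_i(\bm c)$ is its mass at $\ip{\bm c_1}{\bm s_i}$, a constant $\alpha_i$. Hence $K(-\bm c)=-\sum_i\alpha_i\ln(1+\ip{\bm c}{\bm s_i})$ on $V$, and on $(0,\infty)^d$ by analyticity.
\end{proof}

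\begin{remark}[The number $d+1$ is optimal]
In Example~\ref{ex:wishart}, take $\bm c^0\in(0,1)^d$ with $\lambda_+(\bm c^0)\ne\lambda_-(\bm c^0)$ and unit eigenvectors $v_\pm$. The gradients $\nabla\lambda_\pm(\bm c^0)=(v_\pm'A_jv_\pm)_j$ have positive entries. Let $\bm c_l=\bm c^0+\epsilon\bm e_l$, where $(\bm e_l)$ is the canonical basis. The systems $\ip{\bm c_l}{\bm s_\pm}=\lambda_\pm(\bm c_l)$, $l\le d$, have the solutions $\bm s_\pm=\nabla\lambda_\pm(\bm c^0)+O(\epsilon)$, which are positive for small $\epsilon$. This persists for nearby directions. So, with positive probability, $d$ independent directions are fitted by $\frac12\delta_{\bm s_+}+\frac12\delta_{\bm s_-}$. Three coplanar directions are thus more conclusive than $d$ independent ones.
\end{remark}

\section{Classification of the counterexamples}\label{sec:class}

We now ask which of the functions found above come from a random vector. Deciding whether a given $P^{-a}$ is a moment generating function is a delicate problem \cite{letac,scott}. We show that the difficulty disappears if a Gamma factor is allowed on each coordinate. The proof is a uniform version of the saddle point argument behind the Post--Widder formula, and the statement recalls P\'olya's theorem on positive forms \cite{polya}. The idea of hiding a signed perturbation under a positive law is also present in \cite{marcus}.

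\begin{theorem}[Gamma noise]\label{thm:noise}
For each $a>0$ there is $\beta_0=\beta_0(a,d)$ with the following property. Let $K_0$ be holomorphic on $\Omega_b$ and real at real points, with $K_0(\bm 0)=0$ and $|\Im K_0|<a$. Then, for all $\beta\ge\beta_0$,
\begin{equation}\label{eq:noise}
K_0(\bm t)-\beta\sum_{j=1}^d\ln(1-bt_j)
\end{equation}
is the cumulant generating function of a random vector in $\R_+^d$, with a positive density on $(0,\infty)^d$.
\end{theorem}

\begin{proof}
Put $w_j=1-bt_j$ and $\Phi(\bm w)=K_0(\bm t)$, so that $\Phi$ is holomorphic for $\Re\bm w>\bm 0$. Give the right half-plane its hyperbolic metric $|dw|/\Re w$. The distance from $u>0$ to $1$ is $|\ln u|$. The distance from $u$ to $u(1+iv)$ is $2\operatorname{arsinh}(|v|/2)\le2\ln(1+|v|)$. The hyperbolic metric of the strip $|\Im\zeta|<a$ is at least $\frac{\pi}{2a}|d\zeta|$. We apply the Schwarz--Pick lemma to one coordinate at a time. With $\kappa=4a/\pi$, for $\bm u\in(0,\infty)^d$ and $\bm v\in\R^d$,
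\begin{equation}\label{eq:pick}
|\Phi(\bm u(\bm 1+i\bm v))-\Phi(\bm u)|\le\kappa\sum_j\ln(1+|v_j|),\qquad |\Phi(\bm u)|\le\kappa\sum_j|\ln u_j|.
\end{equation}

Let $\beta\ge\beta_1:=\kappa+2$ and $L(\bm w)=e^{\Phi(\bm w)}\prod_jw_j^{-\beta}$. By \eqref{eq:pick}, the integral
\[
f(\bm x)=\frac1{(2\pi)^d}\int_{\R^d}L(\bm u+i\bm\eta)\,e^{\ip{\bm u+i\bm\eta}{\bm x}}\,d\bm\eta,\qquad \bm x\in\R^d,
\]
converges absolutely. It is real and continuous in $\bm x$, and it does not depend on $\bm u$, by Cauchy's theorem. Moreover,
\[
|f(\bm x)|\le\mathrm{const}\cdot e^{\ip{\bm u}{\bm x}+\Phi(\bm u)}\prod_ju_j^{1-\beta}.
\]
If $x_j\le0$, letting $u_j\to\infty$ gives $f(\bm x)=0$. The same bound, used at $\bm u/2$, shows that $f(\bm x)e^{-\ip{\bm u}{\bm x}}$ is integrable. By Fourier inversion, $L$ is the Laplace transform of $f$.

It remains to prove that $f(\bm x)>0$ for $\bm x\in(0,\infty)^d$. Choose $u_j=\beta/x_j$ and substitute $\bm\eta=\bm u\bm y/\sqrt\beta$. Up to a positive factor, $f(\bm x)$ equals
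\begin{equation}\label{eq:saddle}
\int_{\R^d}G(\bm y)\prod_j\gamma_\beta(y_j)\,d\bm y,\qquad \gamma_\beta(y)=\frac{e^{i\sqrt\beta\,y}}{(1+iy/\sqrt\beta)^{\beta}},
\end{equation}
where $G(\bm y)=\exp\{\Phi(\bm u(\bm 1+i\bm y/\sqrt\beta))-\Phi(\bm u)\}$. As $\beta\to\infty$, we have $\gamma_\beta(y)\to e^{-y^2/2}$, and
\[
|\gamma_\beta(y)|=(1+y^2/\beta)^{-\beta/2}\le(1+y^2/\beta_1)^{-\beta_1/2}.
\]
By \eqref{eq:pick},
\[
|G(\bm y)-1|\le\prod_j\left(1+|y_j|/\sqrt\beta\right)^\kappa-1 .
\]
This bound depends on neither $\bm x$ nor $\Phi$. It tends to zero and is at most $\prod_j(1+|y_j|)^\kappa$. Since $\beta_1-\kappa=2$, dominated convergence shows that \eqref{eq:saddle} tends to $(2\pi)^{d/2}$, uniformly in $\bm x$ and $\Phi$. So $f>0$ on $(0,\infty)^d$ once $\beta\ge\beta_0(a,d)$.

As $L(\bm 1)=1$, the function $f(\bm x)e^{-|\bm x|}$ is a probability density. If $\bm Y$ has this density, then $b\bm Y$ has cumulant generating function \eqref{eq:noise}.
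\end{proof}

We first apply this to real directions of any sign. Condition (C1) below is the moment condition of the Radon transform \cite{helgason}.

\begin{definition}[Coherent families]
A family $(\xi_{\bm c})_{\bm c\in\R^d}$ of finite positive measures on $\R$ is \emph{coherent} if:
\begin{enumerate}
\item[(C1)] for all $j\ge0$, $p_j(\bm c)=\int\lambda^j\xi_{\bm c}(d\lambda)$ is a homogeneous polynomial of degree $j$;
\item[(C2)] for some $R$, each $\xi_{\bm c}$ is carried by $[-R|\bm c|,R|\bm c|]$;
\item[(C3)] $\xi_{\bm c}$ is carried by $\R_+$ when $\bm c\in\R_+^d$.
\end{enumerate}
The constant $B=p_0$ is the mass of the family.
\end{definition}

\begin{theorem}[Range of the projected Thorin measures]\label{thm:range}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that each $\ip{\bm c}{\bm X}$, $\bm c\in\R^d$, has a compactly supported Thorin measure of mass at most $B$. Once completed to mass $B$ by an atom at $0$, these measures form a coherent family.
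\item[(ii)] Conversely, let $(\xi_{\bm c})$ be coherent. For all large $b$, and all $\beta$ above a threshold that depends only on $B$ and $d$, there is a random vector $\bm X$ in $\R_+^d$ such that, for every $\bm c\in\R^d$, the Thorin measure of $\ip{\bm c}{\bm X}$ is
\[
\xi_{\bm c}+\beta\sum_{j=1}^d\delta_{bc_j}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The marginals have exponential moments, so $K$ is holomorphic for $|\bm t|<\epsilon$, for some $\epsilon>0$. Cumulants are homogeneous polynomials in $\bm c$, which gives (C1). The series $\sum_jp_j(\bm c)z^j$ converges for $|z|<\epsilon/|\bm c|$, which gives (C2). A variable with negative scales is unbounded below, which gives (C3).

(ii) We may assume $B>0$. We construct a function $K_0$ to which Theorem~\ref{thm:noise} applies.

\emph{Step 1: a distribution with projections $\xi_{\bm c}$.} Bernstein's lemma states that a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ at $i$. Applied to $\zeta\mapsto p_j(\bm u+\zeta\bm\eta)$, it gives
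\[
|p_j(\bm u+i\bm\eta)|\le B\,\bigl(3R(|\bm u|+|\bm\eta|)\bigr)^j .
\]
So $\Psi=\sum_jp_j/j!$ is entire of exponential type. For real $\bm c$ and complex $z$, we have $\Psi(z\bm c)=\int e^{z\lambda}\xi_{\bm c}(d\lambda)$. Hence $|\Psi|\le B$ on $i\R^d$ and, by (C3), on $(-\infty,0]^d$.

By the Paley--Wiener--Schwartz theorem \cite{schwartz}, an entire function of exponential type that is bounded on $i\R^d$ has the form $\Psi(\bm t)=T(e^{\ip{\bm t}{\cdot}})$, for a distribution $T$ with compact support $S$. Here $T$ is real, $T(1)=B$, and the image of $T$ by $\bm s\mapsto\ip{\bm c}{\bm s}$ is $\xi_{\bm c}$.

\emph{Step 2: $S\subset\R_+^d$.} Write $\bm s=(s_1,\bm s')$, and fix $\bm u'\in(-\infty,0)^{d-1}$. The function $t_1\mapsto\Psi(t_1,\bm u')$ is the transform of the compactly supported distribution
\[
\varphi\mapsto T\bigl(\varphi(s_1)e^{\ip{\bm u'}{\bm s'}}\bigr).
\]
It has exponential type, grows at most polynomially on the imaginary axis, and is bounded on the negative axis. By the Phragm\'en--Lindel\"of principle in the two left quadrants, it grows at most polynomially on $\Re t_1\le0$. The distribution is therefore carried by $\R_+$. For a test function $\varphi$ supported in $(-\infty,0)$, the displayed quantity is entire in $\bm u'$ and vanishes on $(-\infty,0)^{d-1}$, so it vanishes identically. Thus $T=0$ on $\{s_1<0\}$, and likewise for the other coordinates.

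\emph{Step 3: a bound on the imaginary part.} Let $C$ be the open convex cone of all $(x,\bm u)\in\R^{1+d}$ with $x>\ip{\bm u}{\bm s}$ for every $\bm s\in S$. The function
\[
\Lambda(z,\bm t)=T\bigl(\ln(z-\ip{\bm t}{\cdot})\bigr)
\]
is holomorphic on $C+i\R^{1+d}$. If $\Re z>0$ and $\bm t=i\bm\eta$, then $\Lambda=\int\ln(z-i\lambda)\,\xi_{\bm\eta}(d\lambda)$. Since $\xi_{\bm\eta}$ is positive, $|\Im\Lambda|\le\pi B/2$ at these points.

Any point of $C+i\R^{1+d}$ can be written $\omega+y$, with $y\in C$ and $\Re\omega=(\delta,\bm 0)$ for some $\delta>0$. The function $\zeta\mapsto\Im\Lambda(\omega+\zeta y)$ is harmonic near the half-plane $\Re\zeta\ge0$, and is bounded by $\pi B/2$ on its boundary. It is bounded on the half-plane, because
\[
\Lambda(\omega+\zeta y)=B\ln\zeta+\Lambda(y+\omega/\zeta)
\]
for large $\zeta$. By the maximum principle at $\zeta=1$, we get $|\Im\Lambda|\le\pi B/2$ everywhere.

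\emph{Step 4.} Let $b>\max_{\bm s\in S}|\bm s|$. By Step 2, $K_0(\bm t)=-\Lambda(1,\bm t)$ is defined on $\Omega_b$. By Step 3, it satisfies the assumptions of Theorem~\ref{thm:noise} with $a=\pi B$. Since $K_0(z\bm c)=K_{\xi_{\bm c}}(z)$ for real $\bm c$ and small $z$, the vector given by that theorem has the announced projections.
\end{proof}

For finitely many atoms, coherence becomes an algebraic condition.

\begin{definition}[Hyperbolic pairs]
A \emph{hyperbolic pair} of degree $r$ consists of real homogeneous polynomials $h(z,\bm c)$ and $g(z,\bm c)$, of degrees $r$ and $r-1$, with $h$ monic in $z$, such that for every $\bm c\in\R^d$:
\begin{enumerate}
\item[(H1)] the roots of $h(\cdot,\bm c)$ are real, and they are nonnegative if $\bm c\in\R_+^d$;
\item[(H2)] $\dfrac{g(z,\bm c)}{h(z,\bm c)}=\displaystyle\int\frac{\xi_{\bm c}^{g/h}(d\lambda)}{z-\lambda}$ for a positive measure $\xi_{\bm c}^{g/h}$ carried by these roots.
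\end{enumerate}
\end{definition}

Thus $h$ is hyperbolic in the sense of G\aa rding \cite{garding}, and $g$ is an interlacer of $h$ \cite{kpv}.

\begin{theorem}[Classification]\label{thm:class}
\leavevmode
\begin{enumerate}
\item[(i)] If $\ip{\bm c}{\bm X}$ is a two-sided Gamma convolution for every $\bm c\in\R^d$, then there is a hyperbolic pair such that its Thorin measure is $\xi_{\bm c}^{g/h}$ for every $\bm c$.
\item[(ii)] Conversely, for every hyperbolic pair and all large $b$ and $\beta$, there is a random vector in $\R_+^d$ whose projections have the Thorin measures $\xi_{\bm c}^{g/h}+\beta\sum_j\delta_{bc_j}$, $\bm c\in\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every positive direction has an $n$-fit for some $n$, so Theorem~\ref{thm:one} applies for some $n$. On a chart, let $B(\bm c)=\sum_i\alpha_i(\bm c)$. Then $K(-\rho\bm c)\sim-B(\bm c)\ln\rho$ as $\rho\to\infty$. The function $K$ is monotone, and any two positive vectors are comparable up to a constant factor, so $B(\bm c)$ is a constant $B$. Letting $z\to\infty$ in $N(z\bm c)/D(z\bm c)$ gives $N_{[r]}=-BD_{[r]}$. Hence
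\[
h(z,\bm c)=z^rD(\bm c/z),\qquad g(z,\bm c)=z^{r-1}(BD+N)(\bm c/z)
\]
are homogeneous polynomials of degrees $r$ and $r-1$, and $h$ is monic in $z$. Let $\xi_{\bm c}$ be the Thorin measure of $\ip{\bm c}{\bm X}$ without mass at $0$. The identity $\E K=N/D$ becomes
\begin{equation}\label{eq:cauchy}
\frac{g(z,\bm c)}{h(z,\bm c)}=\frac{B-\xi_{\bm c}(\R)}{z}+\int\frac{\xi_{\bm c}(d\lambda)}{z-\lambda}.
\end{equation}

Suppose that $\Delta_r(\bm c)D_{[r]}(\bm c)\ne0$. Then $h(0,\bm c)\ne0$, so the first term on the right vanishes. The fraction is in lowest terms, by the proof of Theorem~\ref{thm:one}, so the roots of $h(\cdot,\bm c)$ are the atoms of $\xi_{\bm c}$. Thus (H1) holds at $\bm c$, and $\Im(g/h)\le0$ for $\Im z>0$. Such directions are dense in $\R^d$ and in $\R_+^d$, and both properties pass to the limit. The inequality forces simple poles with nonnegative residues, which is (H2). By \eqref{eq:cauchy}, $\xi_{\bm c}^{g/h}$ and $\xi_{\bm c}$ differ only at $0$.

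(ii) The moments of $\xi_{\bm c}^{g/h}$ are the coefficients of $g/h$ in powers of $1/z$. As $h$ is monic and homogeneous, they satisfy (C1), and its roots are $O(|\bm c|)$. So the family is coherent, and Theorem~\ref{thm:range} applies.
\end{proof}

\begin{remark}[Counting parameters]
Take $\bm s_1,\dots,\bm s_r\in(0,\infty)^d$. By Nuij's theorem \cite{nuij}, $\prod_i(z-\ip{\bm s_i}{\bm c})$ is a limit of hyperbolic polynomials $h$ whose roots are simple for all $\bm c\ne\bm 0$. With $g=\partial h/\partial z$, conditions (H1) and (H2) then hold strictly and survive small perturbations. Hyperbolic pairs of degree $r$ therefore depend on $\binom{r+d}{d}+\binom{r+d-1}{d}-1$ free parameters. Gamma convolutions with $r$ atoms depend on only $r(d+1)$.
\end{remark}

When the shapes are constant, we also have a complete answer for positive directions alone.

\begin{theorem}[Constant shapes]\label{thm:constant}
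Let $P_1,\dots,P_q$ be real polynomials with $P_j(\bm 0)=1$, and let $a_j>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some Gamma convolution $\bm Y$, the product $\mathbb E\,e^{\ip{\bm t}{\bm Y}}\prod_jP_j(\bm t)^{-a_j}$ is, near the origin, the moment generating function of a vector in $\R_+^d$.
\item[(ii)] For some $b$, no $P_j$ vanishes on $\Omega_b$.
\end{enumerate}
The positive projections of this vector are all Gamma convolutions if and only if each $z\mapsto P_j(z\bm c)$, $\bm c\in(0,\infty)^d$, has only real roots.
\end{theorem}

\begin{proof}
Property~\ref{prop:hpp} shows that (i) implies (ii). Under (ii), each $\ln P_j$ has a holomorphic branch on $\Omega_b$ that is real at real points. Go from $\Re\bm t$ to $\bm t$ one coordinate at a time. In the moving coordinate, $P_j$ has at most $\deg P_j$ roots, all outside the half-plane, and each changes the argument by at most $\pi$. So $|\Im\ln P_j|\le\pi d\deg P_j$, and Theorem~\ref{thm:noise} applied to $K_0=-\sum_ja_j\ln P_j$ gives (i).

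Finally, every root of $P_j(z\bm c)$ is a pole of $K_{\bm c}'$ with negative residue, and by (ii) the real roots are positive. The last claim follows.
\end{proof}

Together with Theorem~\ref{thm:two}, this lists, up to a Gamma factor, the vectors whose positive projections are Gamma convolutions with the same shapes in almost every direction. The exponents $a_j$ are subject to no constraint.

\section{Examples}\label{sec:examples}

\subsection{A negatively correlated vector}

For positive semidefinite matrices $A_j$ and a unit vector $e$, the spectral measures of $\sum_jc_jA_j$ at $e$ form a coherent family. In this case, the distribution $T$ of Theorem~\ref{thm:range} is the one given by the Weyl calculus \cite{anderson}. Take $d=2$ and $e=(1,0)$, and put $\sigma=c_1+c_2$ and $\delta=c_1-c_2$. Let
\[
c_1\begin{pmatrix}1&2\\2&4\end{pmatrix}+c_2\begin{pmatrix}1&-2\\-2&4\end{pmatrix}=\begin{pmatrix}\sigma&2\delta\\2\delta&4\sigma\end{pmatrix}.
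\]
With $\rho=\sqrt{9\sigma^2+16\delta^2}$, the spectral measure has atoms and weights
\[
\lambda_\pm=\frac{5\sigma\pm\rho}{2},\qquad \alpha_\pm=\frac12\left(1\mp\frac{3\sigma}{\rho}\right).
\]
Theorem~\ref{thm:range} gives a vector $(X_1,X_2)$ in $\R_+^2$ all of whose linear combinations are two-sided Gamma convolutions with at most four atoms. Here
\[
p_2(\bm c)=\sigma^2+4\delta^2=5c_1^2-6c_1c_2+5c_2^2 ,
\]
and the noise does not affect the covariance. Hence
\[
\operatorname{Cov}(X_1,X_2)=-3 .
\]
The covariance of a square integrable, infinitely divisible vector in $\R_+^2$ is the integral of $x_1x_2$ against its L\'evy measure, which is nonnegative. So this vector is not even infinitely divisible.

Now add to $X_1$ an independent Gamma variable of scale $b$. The four shapes become pairwise distinct in almost every direction. Thus the second direction in Theorem~\ref{thm:two} cannot be dispensed with.

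\subsection{Wishart laws with forbidden shapes}

Let $A_1,\dots,A_d$ be positive semidefinite and form a basis of the symmetric $p\times p$ matrices. By Gindikin's theorem (see \cite{scott}), $\det(I-\sum_jt_jA_j)^{-a}$, $a>0$, is a moment generating function only if $2a$ is an integer or $2a\ge p-1$. By Theorem~\ref{thm:constant}, every $a>0$ is allowed after multiplication by a Gamma factor. In particular, the noise cannot be removed from the theorems of Section~\ref{sec:class}.

\subsection{Thorin measures with a density}

Finite support is essential in Section~\ref{sec:several}. The following example is in the spirit of \cite{sato}. Let $\mathcal B\subset(0,\infty)^d$ be a ball, let $\mathcal B'$ be the concentric ball with one third of its radius, and let $T$ have the density $\mathbf 1_{\mathcal B}-2\cdot\mathbf 1_{\mathcal B'}$. Each affine subspace of positive dimension meets $\mathcal B$ in at least three times the volume in which it meets $\mathcal B'$. So every image of $T$ by a non-injective linear map is a positive measure.

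Theorem~\ref{thm:range} then gives a vector $\bm X$ with
\[
K(\bm t)=-\int\ln(1-\ip{\bm t}{\bm s})\,T'(d\bm s),\qquad T'=T+\beta\sum_j\delta_{b\bm e_j}.
\]
For every nonnegative $k\times d$ matrix $A$ with $k<d$, we have $A\bm X\in\mathcal G_k$. Suppose that $\bm X\sim\mathcal G_d(\nu)$. Then $\nu$ has compact support, and the measures $|\bm s|\nu(d\bm s)$ and $|\bm s|T'(d\bm s)$ have the same moments. They are therefore equal, which is impossible since $T'$ is negative on $\mathcal B'$. So $\bm X\notin\mathcal G_d$.

\section{Conclusion}\label{sec:conclusion}

Fitting each projection separately is weak evidence for a multivariate Gamma convolution: every hyperbolic pair passes this test after the addition of Gamma noise. Comparing fits across directions is strong evidence. Two directions suffice when the shapes are distinct, and three coplanar directions always do, with $2n+1$ Thorin moments each and in any dimension.

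Three questions are left open. First, when only positive directions are constrained and the shapes vary, Theorem~\ref{thm:one} gives a necessary condition and Theorem~\ref{thm:noise} a sufficient one, but we have no algebraic description of the pairs $(N,D)$ that occur. Second, we did not try to find the least noise that a given hyperbolic pair requires. Third, our results concern exact fits of population moments. A quantitative version of Theorem~\ref{thm:three} would be needed to turn it into a test with finite sample guarantees.

\end{document}
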